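# Linear Bandits on Ellipsoids: The Minimax Regret for Every Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Hadiji and Combes determined the minimax regret of stochastic linear bandits on an ellipsoid when the parameter is bounded in the norm dual to that ellipsoid. We treat every norm. Let $\Theta$ be any compact, convex, symmetric parameter set, and let $\varepsilon_T(\Theta)$ be the minimax error for estimating $\theta\in\Theta$ after $T$ rounds of free exploration. For a centered ellipsoid, Gaussian noise of variance $\sigma^2$ and mean rewards in $[-\sigma,\sigma]$, we prove that the minimax regret is $T\varepsilon_T(\Theta)$ up to universal constants, in every dimension and at every horizon. Larger rewards add a burn-in term. We also determine the local minimax regret over tangential neighbourhoods of any symmetric convex shape. The main tool is an exact simulation of many weak adaptive measurements by a few strong ones. Finally, we compute the rate for all norms invariant under permutations and sign changes. One efficient algorithm attains it for all of these norms, without knowing the norm, the radius or the horizon.

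## 1 Introduction

### 1.1 Model

In round $t$ a learner picks $x_t$ in the ellipsoid $\mathcal X=\{x\in\mathbb R^d:\|x-c\|_{A^{-1}}\le1\}$ and observes $y_t=x_t^\top\theta+z_t$, where $\theta$ is unknown. The regret is
$$R_T(\theta)=\mathbb E\sum_{t=1}^T\Big(\max_{x\in\mathcal X}x^\top\theta-x_t^\top\theta\Big).$$
Unless stated otherwise, $c=0$ and the $z_t$ are independent $\mathcal N(0,\sigma^2)$ variables with $\sigma>0$ known. Replacing $x$ by $A^{-1/2}x$ and $\theta$ by $A^{1/2}\theta$, we take $A=I$. The Euclidean norm $\|\theta\|$ below is therefore $\|\theta\|_A$ in the original coordinates.

A *body* is a compact convex set $\Theta=-\Theta$ with positive *radius* $D=\max_{\theta\in\Theta}\|\theta\|$. The radius is the largest possible mean reward. The change of variables maps bodies to bodies, so it loses no generality.

A *query* to $\theta$ is a vector $w$ with $\|w\|\le1$, answered by an independent draw from $\mathcal N(w^\top\theta,\sigma^2)$. An *estimator* makes a bounded number of adaptive, possibly randomized queries $w_1,w_2,\dots$ and returns a vector $\hat\theta$. Its *energy* is $\sum_t\|w_t\|^2$. Its *error* on $\Theta$ is $\sup_{\theta\in\Theta}(\mathbb E_\theta\|\hat\theta-\theta\|^2)^{1/2}$. Define
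$$\mathcal R_T(\Theta)=\inf_{\text{algorithms}}\ \sup_{\theta\in\Theta}R_T(\theta),\qquad \varepsilon_n(\Theta)=\inf\{\text{error on }\Theta\text{ with at most }n\text{ queries}\}.$$
The sequence $\varepsilon_n$ is nonincreasing and $\varepsilon_0=D$. Projecting an estimate onto $\Theta$ never increases its error.

The letter $C$ denotes universal constants, and $f\asymp g$ means $g/C\le f\le Cg$. For nonzero $\theta,\hat\theta$, for $u=\hat\theta/\|\hat\theta\|$ and for $\|x\|\le1$, we will use
$$\|\theta\|-x^\top\theta\ge\frac{\|\theta\|}2\Big\|x-\frac\theta{\|\theta\|}\Big\|^2,\qquad \|\theta\|-u^\top\theta\le\|\hat\theta-\theta\|^2\min\Big(\frac1{2\|\hat\theta\|},\frac{2\|\theta\|}{\|\hat\theta\|^2}\Big).\tag{1}$$
These follow by expanding the squares and from $\big\|u-\theta/\|\theta\|\big\|\le2\|\hat\theta-\theta\|/\|\hat\theta\|$.

### 1.2 Our contribution

Zhang, Hadiji and Combes (2025) proved that $\mathcal R_T(\Theta)\asymp\min(\sigma d\sqrt T+dD,\,TD)$ when $\Theta$ is the Euclidean ball of radius $D$. Our main result (Theorems 2.1 and 3.1) is that **every** body satisfies
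$$\frac1{512}\max_{0\le n\le T}(n+1)\varepsilon_n\ \le\ \mathcal R_T(\Theta)\ \le\ C\,(T\varepsilon_T+\beta_T),\qquad \beta_T=\sum_{n=0}^T\varepsilon_n\mathbf 1\{\varepsilon_n>\sigma\}.\tag{2}$$
The burn-in term $\beta_T$ vanishes when $D\le\sigma$. This includes the usual normalization of unit noise and mean rewards in $[-1,1]$. In that case
$$\mathcal R_T(\Theta)\asymp T\,\varepsilon_T(\Theta)\qquad\text{for all }d,\ T\text{ and }\Theta .$$
For the Euclidean ball of any radius, (2) gives back the upper bound of Zhang et al. For a general body with $D>\sigma$, its two sides differ by at most a factor $C\log(2+D/\sigma)$, which we have not removed.

The algorithm behind (2) is given $\Theta$. Section 4 relaxes this in two ways.

- For any norm, not knowing the radius costs at most an additive $C\sigma\sqrt{dT}$, when mean rewards lie in $[-\sigma,\sigma]$.
- For bodies with $D\le\sigma$ that are invariant under permutations and sign changes, one explicit algorithm is minimax optimal on all of them, and
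$$\mathcal R_T(\Theta)\asymp T\max_{\theta\in\Theta}\Big(\sum_{i=1}^d\min\big(\theta_i^2,\sigma^2d/T\big)\Big)^{1/2}.\tag{3}$$

The guarantee of this explicit algorithm is, at every $\theta$, at least as good as that of Zhang et al. up to a constant. It requires only finite noise variance and no knowledge of $T$.

### 1.3 Local minimax optimality

Zhang et al. also show that regret of order $\sigma d\sqrt T$ is unavoidable in a shrinking Euclidean neighbourhood of any $\theta_0\ne0$. If the parameter is known to have structure, most of this neighbourhood may be irrelevant. We therefore let the perturbations range over any body $K\subset\theta_0^\perp$ of radius at most $\min(B,\sigma)$, where $B=\|\theta_0\|$. Theorem 3.2 shows that
$$B+\mathcal R_T(\theta_0+K)\asymp\min_{n\ge1}\big\{nB+T\varepsilon_n(K)^2/B\big\}.$$
The right side is the cost of exploring for $n$ rounds and then committing. Explore-then-commit is thus locally optimal whatever the shape of $K$.

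### 1.4 Related Work

**Regret upper bounds.** Rusmevichientong and Tsitsiklis (2010) exploited the quadratic loss (1) of a greedy action. Zhang et al. (2025) added a norm estimation phase and obtained the optimal order on ellipsoids. Wang (2026) and Gopalan (2027) have since obtained $O(d\sqrt T)$ regret on all compact action sets. These bounds do not use the shape of $\Theta$. For example, on the unit $\ell_1$ ball with $\sigma=1$ and $T=d^2$ they are linear in $T$, whereas (3) gives $T^{7/8}$.

**Structured parameters.** For $s$-sparse parameters, Abbasi-Yadkori et al. (2012) obtain $\sqrt{sdT}$ up to logarithms when $s$ is known. Dai et al. (2023) and Jin et al. (2024) treat unknown $s$, with a larger power of $s$. The decision-estimation coefficient of Foster et al. (2021) applies to any $\Theta$. Its upper and lower bounds are separated by an entropy term, which can be polynomial in $d$.

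**Regret lower bounds.** Zhang et al. use an explicit hypercube of alternatives. Our main lower bounds instead turn a bandit algorithm into an estimator. The matching upper bounds rely on the geometry of the ellipsoid: Hao et al. (2020) give other action sets on which a sparse parameter can be estimated at rate $T^{-1/2}$ while the regret is of order $T^{2/3}$.

**Related problems.** Computing $\varepsilon_n$ is the problem of adaptive sensing. Our evaluation of it for (3) follows Haupt et al. (2011) for the upper bound and Arias-Castro et al. (2013) for the lower bound. Tangential perturbations appear in Cutkosky et al. (2022) and Güçlü and Bose (2024). Estimating a norm by repeating a random query is due to Cutkosky et al. (2022); see also Maiti et al. (2026).

Our simulation lemma is an analogue, for vector queries, of a theorem of Braverman and Mao (2015) on binary channels. Its proof uses rejection sampling of paths as in Beskos and Roberts (2005). The acceptance rule is a Poisson product of unbiased estimates, also used by Chen et al. (2026).

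## 2 Regret lower bound

**Theorem 2.1.** *For every body $\Theta$, every $T\ge1$ and every $0\le n\le T$,*
$$\mathcal R_T(\Theta)\ge(n+1)\,\varepsilon_n(\Theta)/512 .$$

One run of an algorithm with regret $R$ over $n$ rounds only locates $\theta$ to within about $\sqrt{\|\theta\|R/n}$. To reach $R/n$ we rerun it on the residual, which convexity and symmetry keep inside $2\Theta$. We first record a standard two-point bound.

**Lemma 2.1.** *An estimator whose expected energy at $\theta=0$ is at most $N$ has error at least $\frac14\min(D,\sigma/\sqrt N)$ on $\Theta$. Moreover, $\mathcal R_n(\Theta)\ge\frac n8\min(D,\sigma/\sqrt n)$.*

**Proof.** Take $\theta\in\Theta$ of norm $\frac12\min(D,\sigma/\sqrt N)$. The relative entropy from the law of the data under $0$ to its law under $\pm\theta$ is at most $N\|\theta\|^2/(2\sigma^2)\le1/8$. By Pinsker's inequality, any vector $v$ computed from the data satisfies
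$$\tfrac12\mathbb P_\theta(v^\top\theta\le0)+\tfrac12\mathbb P_{-\theta}(v^\top\theta\ge0)\ge\tfrac14 .$$
Apply this to the estimate for the first claim, and to each action with $N=n$ for the second. ∎

**Proof of Theorem 2.1.** The first action does not depend on $\theta$, so averaging over $\pm\theta$ gives $\mathcal R_1\ge D$. Since $\mathcal R_T$ is nondecreasing, this settles $n=0$. It remains to show that $\varepsilon_n\le256\,\mathcal R_n/n$ for $n\ge1$.

If $D\le\sigma/\sqrt n$, this follows from Lemma 2.1 and $\varepsilon_n\le D$. Otherwise put $R=2\mathcal R_n$, so that $\sigma\sqrt n\le4R$ by the same lemma. Fix an algorithm with regret at most $R$ on $\Theta$ at time $n$, hence at every time $m\le n$.

We describe a step that improves an estimate $\hat\theta\in\Theta$ using $2m$ queries. Let $\psi=(\theta-\hat\theta)/2\in\Theta$. If $y$ answers the query $w$ to $\theta$, then $(y-w^\top\hat\theta)/2$ plus independent $\mathcal N(0,3\sigma^2/4)$ noise answers it for $\psi$. Run the algorithm on $\psi$ for $m$ rounds and let $v$ be its average action. Query $v$ another $m$ times, let $b$ be the mean answer, and set $\hat\psi=bv$.

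Since $\|v\|\le1$,
$$\|\psi-(v^\top\psi)v\|^2\le\|\psi\|^2-(v^\top\psi)^2\le2\|\psi\|\big(\|\psi\|-v^\top\psi\big).$$
Given $\hat\theta$, the mean squared error of $\hat\psi$ is therefore at most $2\|\psi\|R/m+\sigma^2/m$. Also $\sigma^2/m\le16R^2/m^2$.

The new estimate is the projection of $\hat\theta+2\hat\psi$ onto $\Theta$. If $a$ and $a'$ are the root mean squared errors before and after the step, then
$$a'^2\le4aR/m+64R^2/m^2 .$$
In particular, $a\le32R/m$ implies $a'\le32R/(2m)$.

Start from $\hat\theta=0$, whose error is at most $D\le R$. Apply the step with $m=1,2,\dots,2^{k-1}$, where $k\ge0$ is maximal subject to $2(2^k-1)\le n$. Then $2^k>n/4$, and the final error is at most $32R/2^k\le256\,\mathcal R_n/n$. ∎

## 3 The PER algorithm

### 3.1 Algorithm description

PER (Perturb-Estimate-Recenter) runs an estimator while staying close to the greedy action. A tangential perturbation of size $\eta$ costs about $\eta^2\|\theta\|$ per round. It provides a query to $\eta\theta$, which again belongs to $\Theta$.

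For each $k\ge0$, fix an estimator $\mathcal E_k$ with exactly $2^k$ queries and error at most $\delta_k=2\varepsilon_{2^k}$ on $\Theta$.

> **Algorithm 1 (PER).** Set $\hat\theta_0=0$. For $k=0,1,2,\dots$:
>
> 1. Let $u=\hat\theta_k/\|\hat\theta_k\|$, or any unit vector if $\hat\theta_k=0$. Let $\eta^2=\delta_k/(2\delta_k+\|\hat\theta_k\|)$.
> 2. Run $\mathcal E_k$. When it asks $w=\alpha u+v$ with $v\perp u$, play the two actions $\sqrt{1-\eta^2}\,u\pm\eta v$ and observe $y_\pm$. Answer with
> $$\frac{y_+-y_-}2+\frac{\eta\alpha}{\sqrt{1-\eta^2}}\cdot\frac{y_++y_-}2,$$
> adding independent Gaussian noise to bring the variance up to $\sigma^2$.
> 3. Let $\hat\theta_{k+1}$ be the output of $\mathcal E_k$ divided by $\eta$.

The displayed quantity has mean $w^\top(\eta\theta)$. Its variance is at most $\sigma^2$ because $\eta^2\le1/2$. Hence $\mathcal E_k$ receives exact answers for the parameter $\eta\theta$.

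**Remark 3.1 (Computational complexity).** PER does not use $T$, and adds $O(d)$ operations per round to those of the estimators. We do not claim that near-optimal estimators are efficient for every body.

### 3.2 Regret upper bound

The three lemmas below are proved in Appendix A.

**Lemma 3.1.** *For every $\theta\in\Theta$ and $T\ge1$, PER satisfies $R_T(\theta)\le1040\sum_{n=0}^T\varepsilon_n$.*

To compare this sum with $T\varepsilon_T$, we want an inequality of the form $\varepsilon_n\le C\sqrt{T/n}\,\varepsilon_T$. Scaling the queries of a $T$-query estimator by $\sqrt{n/T}$ gives this error with energy at most $n$. However, it still takes $T$ rounds. The queries cannot be merged directly, since each direction depends on the previous answers. The next lemma removes this obstacle.

**Lemma 3.2 (Exact simulation).** *Let $\varrho\ge\sigma$. Every estimator has a sequential simulator with the following property. Whenever $\|\theta\|\le\varrho$, the simulator's output has the same law as the estimator's, and its expected number of queries is at most*
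$$C_1\Big(1+\frac{\varrho^2}{\sigma^2}\,\mathbb E_\theta[\text{energy of the estimator}]\Big),$$
*where $C_1$ is universal.*

We use it through the following consequence. The energy is allowed to grow with $\|\theta\|$ for the sake of Section 3.3.

**Lemma 3.3.** *Let $N\ge1$ and $r>0$. Suppose that some estimator has error at most $r$ on $\Theta$, and expected energy at most $N(1+\|\theta\|^2/r^2)$ at each $\theta\in\Theta$. There is a universal $C_0$ such that, for integers $1\le n\le N$:*

*(a) if $\varepsilon_n\le\sigma$, then $\varepsilon_{4n}\le\max\big(C_0r\sqrt{N/n},\ \varepsilon_n/8\big)$;*

*(b) if $D\le\sigma$, then $\varepsilon_n\le4C_0r\sqrt{N/n}$.*

**Theorem 3.1.** *For every body $\Theta$, every $\theta\in\Theta$ and every $T\ge1$, PER satisfies*
$$R_T(\theta)\le C\,(T\varepsilon_T+\beta_T).$$

**Proof.** Let $J=\lfloor\log_4T\rfloor$ and $b_k=4^k\varepsilon_{4^k}$, so that $\sum_{n=1}^T\varepsilon_n\le3\sum_{k=0}^Jb_k$. Lemma 3.3 applies with $N=T$ and $r=2\varepsilon_T$.

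For $k<J$ with $\varepsilon_{4^k}\le\sigma$, part (a) gives
$$b_{k+1}\le8C_02^k\sqrt T\,\varepsilon_T+b_k/2 .$$
For the other $k<J$ we use $b_{k+1}\le4b_k$. By monotonicity of $\varepsilon_n$, the $b_k$ of this second kind sum to at most $4\beta_T/3$. Adding these inequalities and using $b_0\le D$ yields
$$\frac12\sum_{k=0}^Jb_k\le D+8C_0T\varepsilon_T+\frac{16}3\beta_T .$$
If $D>\sigma$, then $D\le\beta_T$. Otherwise $D\le4T\varepsilon_T$ by Lemma 2.1. Lemma 3.1 concludes the proof. ∎

**Corollary 3.1.** *If $D\le\sigma$, then $\mathcal R_T(\Theta)\asymp T\varepsilon_T(\Theta)$, and PER attains this order at all horizons. For any $D$, PER is minimax optimal within a factor $C\log(2+D/\sigma)$, and its regret is at most $C\min(\sigma d\sqrt T+dD,\,TD)$.*

**Proof.** The first claim follows from Theorems 2.1 and 3.1, since $\beta_T=0$.

For the second, let $M=\max_{n\le T}(n+1)\varepsilon_n$. At most $M/a$ indices $n\le T$ have $\varepsilon_n\in(a,2a]$, so these terms sum to at most $2M$. Thus $\beta_T\le2M\lceil\log_2(D/\sigma)\rceil$ when $D>\sigma$.

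For the third, querying each axis $\lfloor n/d\rfloor$ times shows that $\varepsilon_n^2\le2\sigma^2d^2/n$ for $n\ge d$. Insert this and $\varepsilon_n\le D$ into Lemma 3.1. ∎

### 3.3 Local minimax regret

**Theorem 3.2.** *Let $B=\|\theta_0\|>0$, and let $K\subset\theta_0^\perp$ be a body of radius at most $\min(B,\sigma)$. For every $T\ge1$,*
$$B+\mathcal R_T(\theta_0+K)\asymp\min_{n\ge1}\big\{nB+T\varepsilon_n(K)^2/B\big\}.$$

**Proof.** Write $\theta=\theta_0+\psi$ with $\psi\in K$, so that $B\le\|\theta\|\le\sqrt2B$.

For the upper bound, spend $n$ rounds computing an estimate $\hat\psi\in K$ with error at most $2\varepsilon_n(K)$. Then commit to the direction of $\theta_0+\hat\psi$. By (1), the regret is at most $2\sqrt2\,nB+2T\varepsilon_n(K)^2/B$.

For the lower bound, fix an algorithm with regret at most $R=B+\mathcal R_T(\theta_0+K)$ on $\theta_0+K$. Let $P$ be the orthogonal projection onto $\theta_0^\perp$. We can generate the reward of $x_t$ by making the query $Px_t$ to $\psi$ and adding $x_t^\top\theta_0$. By (1),
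$$\mathbb E\sum_{t=1}^T\big\|Px_t-\psi/\|\theta\|\big\|^2\le2R/B .$$
The expected energy of these queries is therefore at most $4R/B+2T\|\psi\|^2/B^2$.

The map $g(z)=Bz/\sqrt{1-\|z\|^2}$ sends $\psi/\|\theta\|$ to $\psi$. It is $2^{3/2}B$-Lipschitz on the ball of radius $1/\sqrt2$, which contains $\psi/\|\theta\|$. Project the average of the $Px_t$ onto this ball and apply $g$. This estimates $\psi$ with mean squared error at most $r^2=16RB/T$.

The hypotheses of Lemma 3.3 now hold for $K$ with $N=32R/B$. Part (b) with $n=\lfloor N\rfloor$ gives $\varepsilon_n(K)\le Cr$. Hence $nB+T\varepsilon_n(K)^2/B\le CR$. ∎

For example, let $d\ge2$ and let $K$ be the ball in $\theta_0^\perp$ of squared radius $\sigma(d-1)B/\sqrt T$. For large $T$, Theorem 3.2 and Lemma B.3 give the local rate $\sigma(d-1)\sqrt T$ found by Zhang et al.

## 4 Unknown parameter sets

When $\Theta$ is unknown, the accuracy of an estimate has to be measured. ECC (Estimate-Certify-Commit) does so with three random directions, and lets the result set the length of a commitment.

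Here a query $w$ is made by playing $c+w$ and $c-w$ and halving the difference of the rewards. This works for any center $c$ and costs exactly $2\|\theta\|$. The noise variance is at most $\sigma^2/2$. For Theorem 4.1 we add Gaussian noise to bring it up to $\sigma^2$.

> **Algorithm 2 (ECC).** For $n=1,2,4,\dots$:
>
> 1. Compute $\hat\theta$ with an estimator $\mathcal F_n$ that makes at most $4n$ queries.
> 2. Draw $g_1,g_2,g_3$ independently and uniformly from the unit ball. Query each $n$ times, with mean answers $\bar y_k$. The *certificate* of $\hat\theta$ is $\hat\Delta=\sqrt d\,\max_k|\bar y_k-g_k^\top\hat\theta|$.
> 3. If $\hat\theta\ne0$, play $c+\hat\theta/\|\hat\theta\|$ for $\lfloor n\|\hat\theta\|^2/\hat\Delta^2\rfloor$ rounds (forever if $\hat\Delta=0$).

The estimators and the proofs for this section are in Appendix B.

**Theorem 4.1.** *Let $\Theta_1\subset\dots\subset\Theta_I$ be bodies of radius at most $\sigma$, and fix $T$. With suitable estimators, ECC satisfies, for every $i$,*
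$$\sup_{\theta\in\Theta_i}R_T(\theta)\le C\big(\mathcal R_T(\Theta_i)+\sigma\sqrt{dT}\big).$$

The constant does not depend on $I$. For any norm, one can thus adapt to an unknown radius by taking its balls of dyadic radii, intersected with $\{\|\theta\|\le\sigma\}$.

Let $t_s(\theta)$ be the norm of $\theta$ after deleting its $s$ largest entries in absolute value.

**Theorem 4.2.** *Let $c$ be arbitrary. Suppose that the $z_t$ are centered, have variance at most $\sigma^2$, and are independent of each other and of the learner's randomization. With the thresholding estimator of Appendix B.3, ECC satisfies, for all $T\ge1$, $\theta\ne0$ and $1\le s\le d$,*
$$R_T(\theta)\le C\Big(\sigma\sqrt{sdT}+d\|\theta\|+T\,\frac{t_s(\theta)^2}{\|\theta\|}\Big).$$

The case $s=d$, together with the trivial bound $2T\|\theta\|$, is the guarantee of Zhang et al. This version of ECC needs only $\mathcal X$ and $\sigma$. In the normalized coordinates it takes $O(d)$ operations per round.

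**Corollary 4.1.** *In the centered Gaussian model, (3) holds for every body of radius at most $\sigma$ that is invariant under permutations and sign changes of the coordinates. The algorithm of Theorem 4.2 attains this order for all such bodies and all $T$ simultaneously. In particular, for $1\le q\le2$ and $0<\rho\le\sigma$,*
$$\mathcal R_T(\{\|\theta\|_q\le\rho\})\asymp\min\big\{\rho T,\ \rho^{q/2}(\sigma^2d)^{(2-q)/4}\,T^{(2+q)/4},\ \sigma d\sqrt T\big\}.$$

## 5 Conclusion

On an ellipsoid, minimizing regret under any norm constraint reduces to estimating the parameter, and conversely. When the mean rewards do not exceed the noise level, both reductions lose only universal constants, which we did not try to optimize. Two questions remain open. One is whether the lower bound in (2) is tight for every body when $D\gg\sigma$. The other is whether Lemma 3.2 has a counterpart for non-Gaussian noise.

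## A Proofs for Section 3

### A.1 Proof of Lemma 3.1

Assume $B=\|\theta\|>0$. Put $\Delta_k=\|\hat\theta_k-\theta\|$, $a_k=(\mathbb E\Delta_k^2)^{1/2}$ and $f(a)=\min(a,a^2/B)$.

**Regret of a stage.** The average regret of a pair of actions in stage $k$ is
$$\ell_k=B-\sqrt{1-\eta^2}\,u^\top\theta\le B\eta^2+(B-u^\top\theta).$$
If $\Delta_k\le B/2$, then $\|\hat\theta_k\|\ge B/2$, and (1) gives $\ell_k\le2\delta_k+\Delta_k^2/B$. Otherwise $\ell_k\le2B\le8f(\Delta_k)$. In both cases $\ell_k\le2\delta_k+8f(\Delta_k)$, and so $\mathbb E\ell_k\le2\delta_k+8f(a_k)$.

**Error recursion.** Since $\eta\theta\in\Theta$,
$$a_{k+1}^2\le\mathbb E[\delta_k^2/\eta^2]\le\delta_k(2\delta_k+B+a_k).$$
If $a_k\le B$, then $a_{k+1}^2\le4\delta_k\max(\delta_k,B)$, so $f(a_{k+1})\le4\delta_k$. If $a_k>B$, then $f(a_k)=a_k$ and $a_{k+1}^2\le2\delta_k^2+2\delta_ka_k\le(4\delta_k+a_k/4)^2$. Hence, in both cases,
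$$f(a_{k+1})\le4\delta_k+f(a_k)/4 .$$

Let $J=\lfloor\log_2T\rfloor$. Since $f(a_0)=B$, summing the recursion gives
$$\sum_{k\le J}2^kf(a_k)\le2B+16\sum_{k\le J}2^k\delta_k .$$
Stage $k$ has $2^{k+1}$ rounds, and stages $0,\dots,J$ cover the first $T$ rounds. Therefore $R_T(\theta)\le32B+260\sum_{k\le J}2^k\delta_k$. Finally, $B\le\varepsilon_0$ and $\sum_{k\le J}2^k\delta_k\le4\sum_{n=1}^T\varepsilon_n$. ∎

### A.2 Proof of Lemma 3.2

We need a bounded unbiased estimate of a Gaussian mean. We obtain it by Blackwell's (1947) conditioning argument.

**Lemma A.1.** *From independent $\mathcal N(m,1)$ samples with unknown $|m|\le1$, one can compute $X$ with $|X|\le4$ and $\mathbb EX=m$, using at most three samples on average.*

**Proof.** Join the partial sums by independent Brownian bridges. This gives a Brownian motion $Z$ with drift $m$. Let $\nu=\inf\{t\ge1:|Z_t|\le2t\}$ and
$$X=Z_\nu/\nu+\operatorname{sign}(Z_\nu)\sqrt{\tfrac\pi2\big(1-1/\nu\big)} .$$
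Then $|X|\le4$, and $\lceil\nu\rceil$ samples are used.

Suppose $Z_1=2+z$ with $z>0$, and put $a=2-m\ge1$. Then $\nu-1$ is the time a Brownian motion with drift $-a$ takes to descend by $z$. Its mean is $z/a\le z$. The case $Z_1<-2$ is symmetric, so $\mathbb E\lceil\nu\rceil\le2+\mathbb E(|Z_1|-2)_+\le3$.

On $\{Z_1>2\}$, the joint density of $(Z_1-2,\nu-1)$ at $(z,t)$ is
$$\frac{e^{-(z+a)^2/2}}{\sqrt{2\pi}}\cdot\frac{z\,e^{-(z-at)^2/(2t)}}{\sqrt{2\pi t^3}} .$$
As a function of $z$, this is proportional to $z\exp(-z^2(1+t)/(2t))$. That is a Rayleigh density with mean $\sqrt{\pi t/(2(1+t))}$. The case $Z_1<-2$ is again symmetric, and $X=Z_1$ when $\nu=1$. Thus $X=\mathbb E[Z_1\mid\nu,Z_\nu]$, and $\mathbb EX=m$. ∎

Put $\mu=\theta/\varrho$, so that $\|\mu\|\le1$. Dividing an answer by $\varrho\ge\sigma$ and adding noise gives an $\mathcal N(v^\top\mu,1)$ sample for any $\|v\|\le1$. Write $X(v)$ for the estimate of $v^\top\mu$ supplied by Lemma A.1.

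**Continuous time.** Draw the estimator's random seed in advance. Include in it the answers to zero queries, which are pure noise. Represent a query $w\ne0$ by a time interval of length $h=\varrho^2\|w\|^2/\sigma^2$, on which $v_s=w/\|w\|$ and
$$dY_s=v_s^\top\mu\,ds+dW_s ,$$
where $W$ is a Brownian motion. The increment of $Y$ over this interval, multiplied by $\sigma/\sqrt h$, has law $\mathcal N(w^\top\theta,\sigma^2)$.

The estimator's output is thus a function of $Y$ up to the bounded stopping time $H=(\varrho^2/\sigma^2)\cdot\text{energy}$. The direction $v_s$ is a predictable function of the path. It suffices to sample this path, and we do so in pieces.

**Sampling one piece.** Suppose the path is known up to time $t<H$. Propose a continuation by a standard Brownian motion, which requires no query. Put $V_s=\int_t^sv\,dY$, and stop the proposal at
$$t'=\min\big(H,\ t+1,\ \inf\{s:\|V_s\|=1\}\big).$$
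Here $v$ and $H$ are computed along the proposed path. By Girsanov's theorem, the true conditional law of the piece has density $\Lambda$ with respect to the proposal, where
$$\log\Lambda=V_{t'}^\top\mu-\frac12\int_t^{t'}(v_s^\top\mu)^2\,ds .$$

Draw $\xi$ uniformly from $[t,t']$. With three independent calls to Lemma A.1, form
$$U=X(V_{t'})-\frac{t'-t}2\,X'(v_\xi)\,X''(v_\xi).$$
Then $|U|\le12$, and $U$ has mean $\log\Lambda$ given the proposal. Draw a Poisson$(24)$ number of independent copies $U_i$, and accept the proposal with probability $\prod_i\frac{12+U_i}{24}$. Given the proposal, the acceptance probability is
$$\exp\Big(24\Big(\frac{12+\log\Lambda}{24}-1\Big)\Big)=e^{-12}\Lambda .$$

Repeat until a proposal is accepted. The accepted piece has exactly the true conditional law. Each trial succeeds with probability $e^{-12}$ and uses at most $24\cdot9$ queries on average. A piece therefore costs at most $216e^{12}$ queries in conditional expectation.

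**Number of pieces.** Under the true law, the drift of $V$ has norm at most one. To reach the unit sphere within time $1/16$, its martingale part must reach norm $15/16$. By Doob's inequality this has probability at most $(1/16)/(15/16)^2<1/4$.

Hence each piece, with conditional probability at least $3/4$, lasts at least $1/16$ or is the last one. There are at most $16H+1$ such pieces. The expected total number of pieces is thus at most $\frac43(16\,\mathbb E_\theta H+1)$. Multiplying by the cost of a piece proves the lemma. ∎

### A.3 Proof of Lemma 3.3

By Lemma 2.1 and $N\ge1$,
$$\min(D,\sigma)\le4r\sqrt N.\tag{4}$$

For part (a), write $\varepsilon=\varepsilon_n$. Set $L=2000$ and choose $C_0\ge2L$ with $C_0^2\ge C_1L^2(16+2L^8)$. We may assume $\varepsilon>C_0r\sqrt{N/n}$, since otherwise monotonicity suffices. Then (4) gives $n>C_0^2/16$.

**A first estimate.** We use a form of the median trick of Nemirovski and Yudin (1983). Run three independent $n$-query estimators with values in $\Theta$ and error at most $2\varepsilon$. Let $\tilde\theta$ be either member of the closest pair of outputs.

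The distance from $\tilde\theta$ to $\theta$ is at most three times the median of the three distances to $\theta$. The square of that median is at most the product of the two largest distances. By independence, $\psi=\theta-\tilde\theta\in2\Theta$ satisfies
$$\mathbb E\|\psi\|^4\le3^4\cdot3\,(2\varepsilon)^4\le(8\varepsilon)^4 .$$
Queries to $\psi$ are obtained by subtracting $w^\top\tilde\theta$ from the answers.

**Estimating the residual.** Let $\lambda=Lr/\varepsilon$. Then $\lambda\le1/2$, so $\lambda\psi\in\Theta$. Run the assumed estimator on $\lambda\psi$ by replacing each query $w$ with the query $\lambda w$ to $\psi$, and divide its output by $\lambda$. This estimates $\psi$ with mean squared error at most $\varepsilon^2/L^2$. When $\|\psi\|\le L\varepsilon$, the expected energy is at most
$$\lambda^2N(1+L^4)\le2L^6n/C_0^2 .$$

Simulate this estimator by Lemma 3.2 with $\varrho=L\sigma\ge L\varepsilon$. For $\|\psi\|\le L\varepsilon$, the expected number of queries is at most
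$$C_1\big(1+2L^8n/C_0^2\big)\le C_1(16+2L^8)\,n/C_0^2\le n/L^2 .$$
If the simulator requests more than $n$ queries, stop it and output zero. Project the output onto the ball of radius $L\varepsilon$ and call the result $\hat\psi$.

If $\|\psi\|\le L\varepsilon$, the simulator is stopped with probability at most $L^{-2}$. The conditional mean squared error is then at most $(\varepsilon^2+\|\psi\|^2)/L^2$. If $\|\psi\|>L\varepsilon$, the projection ensures $\|\hat\psi-\psi\|^2\le4\|\psi\|^2\le4\|\psi\|^4/(L\varepsilon)^2$.

The estimate $\tilde\theta+\hat\psi$ therefore uses at most $4n$ queries and has mean squared error at most
$$(1+8^2+4\cdot8^4)\,\varepsilon^2/L^2\le\varepsilon^2/64 .$$
This proves (a).

For (b), part (a) gives $\sqrt{4n}\,\varepsilon_{4n}\le\max(2C_0r\sqrt N,\sqrt n\,\varepsilon_n)$, and (4) gives $\varepsilon_1\le2C_0r\sqrt N$. By induction, $\sqrt n\,\varepsilon_n\le2C_0r\sqrt N$ for powers of four up to $N$. Monotonicity extends this to all $n\le N$ with a further factor of two. ∎

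## B Proofs for Section 4

### B.1 Analysis of ECC

This subsection uses only the noise assumptions of Theorem 4.2. Write $B=\|\theta\|>0$.

**Lemma B.1.** *Let $\Delta=\|\hat\theta-\theta\|$. Given the past, the certificate satisfies $\mathbb E\hat\Delta^2\le3(\Delta^2+\sigma^2d/n)$. If $\Delta>0$, then also*
$$\mathbb P(\hat\Delta^2\le\Delta^2/x)\le\Big(\frac4{\pi x}\Big)^{3/2}\quad(x>0),\qquad\mathbb E[\Delta^2/\hat\Delta^2]\le4 .$$

**Proof.** A coordinate of $g_k$ has variance $1/(d+2)$, which gives the first bound. Its density is at most
$$\frac{\Gamma(d/2+1)}{\sqrt\pi\,\Gamma((d+1)/2)}\le\sqrt{d/\pi}.$$
Adding independent noise does not increase the maximum of a density. The three independent variables $\sqrt d(\bar y_k-g_k^\top\hat\theta)$ thus have densities at most $1/(\sqrt\pi\Delta)$. This proves the tail bound, and integrating it gives $\mathbb E[\Delta^2/\hat\Delta^2]\le12/\pi$. ∎

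**Lemma B.2.** *Let $n_*\ge1$. Suppose that for each power of two $n\in[n_*,T]$, the output of $\mathcal F_n$ satisfies $\Delta^2\le nB^2/(200T)$ with conditional probability at least $7/8$. Then ECC has*
$$R_T(\theta)\le C\big(n_*B+\sigma\sqrt{dT}\big).$$

**Proof.** Stage $n$ makes at most $7n$ queries, which cost at most $14nB$. By (1), its commitment costs at most $2nB\Delta^2/\hat\Delta^2$, and nothing if $\Delta=0$. By Lemma B.1, the whole stage costs at most $22nB$ in conditional expectation.

Let $n_1$ be the smallest power of two that is at least $\max(n_*,\sigma\sqrt{200dT}/B)$. Take $n_1\le n\le T$. With conditional probability at least $3/4$, the assumed bound on $\Delta$ holds and $\hat\Delta^2\le nB^2/(4T)$, by Lemma B.1 and Markov's inequality. On this event $\|\hat\theta\|\ge B/2$, so the commitment lasts at least $T$ rounds. A stage with $n>T$ always lasts that long.

Stage $2^jn_1$ therefore starts by time $T$ with probability at most $4^{-j}$. Summing over the stages gives $R_T(\theta)\le66\,n_1B$. ∎

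### B.2 Proof of Theorem 4.1

The estimator $\mathcal F_n$ first computes the certificate $\hat B$ of the zero vector, using $3n$ queries. It selects the largest $j$ with
$$\varepsilon_n(\Theta_j)^2\le10^{-7}\,n\hat B^2/T .$$
It then runs an $n$-query estimator with error at most $2\varepsilon_n(\Theta_j)$ on $\Theta_j$. If there is no such $j$, it returns zero.

Fix a nonzero $\theta\in\Theta_i$. Let $n_*=1+C'(T\varepsilon_T(\Theta_i)+\sigma\sqrt{dT})/B$ for a large universal $C'$, and take $n_*\le n\le T$. Then $\sigma^2d/n\le B^2$. By Lemma B.1, $B^2/20\le\hat B^2\le200B^2$ with probability at least $0.95$.

Lemma 3.3(b) gives
$$\varepsilon_n(\Theta_i)^2\le64C_0^2\,\frac Tn\,\varepsilon_T(\Theta_i)^2\le\frac{64C_0^2}{C'^2}\cdot\frac{nB^2}T .$$
For large $C'$, the event above therefore forces $j\ge i$, so that $\theta\in\Theta_j$. On that event the conditional mean squared error is at most $8\cdot10^{-5}\,nB^2/T$.

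By Markov's inequality, the hypothesis of Lemma B.2 holds. Finally, $n_*B\le C(\mathcal R_T(\Theta_i)+\sigma\sqrt{dT})$ by Theorem 2.1. ∎

### B.3 Proof of Theorem 4.2

**The thresholding estimator.** For $n<d$, return zero. Otherwise put $m=\lfloor n/d\rfloor$, $\tau^2=\sigma^2/m$ and $S_0=\{1,\dots,d\}$.

At step $j\ge0$, query each axis in $S_j$ exactly $2^jm$ times. Let $S_{j+1}$ consist of those whose mean answer exceeds $8\tau$ in absolute value. Stop with $S=S_{j+1}$ if this set is empty or if $|S_{j+1}|>|S_j|/4$. Estimate each coordinate in $S$ by the mean of $m$ fresh queries, and the others by zero.

Every executed step has $|S_j|\le d4^{-j}$, so at most $3dm\le3n$ queries are made.

**Its error.** Let $F=\sum_i\min(\theta_i^2,\tau^2)$. By Chebyshev's inequality, a coordinate with $|\theta_i|>16\tau$ is discarded with probability at most $\sum_j4\cdot2^{-j}\tau^2/\theta_i^2=8\tau^2/\theta_i^2$. Every other coordinate has $\theta_i^2\le256\min(\theta_i^2,\tau^2)$. Discarded coordinates thus contribute at most $256F$ to the mean squared error.

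Let $p\le F/\tau^2$ be the number of coordinates with $|\theta_i|>4\tau$, and call the others small. Given the past, small coordinates survive step $j$ independently, each with probability at most $2^{-j}/16$.

If $|S_j|=k>8p$, stopping with a nonempty set requires more than $k/8$ small survivors. By Chebyshev's inequality this has probability at most $16\cdot2^{-j}/k$. Hence $\mathbb E|S|\le8p+32$. For every $s\ge1$ we obtain
$$\mathbb E\|\hat\theta-\theta\|^2\le264F+32\tau^2\le300\big(t_s(\theta)^2+2\sigma^2sd/n\big).$$
By Markov's inequality, Lemma B.2 applies with $n_*=d+C\big(Tt_s(\theta)^2/B^2+\sigma\sqrt{sdT}/B\big)$. ∎

### B.4 Proof of Corollary 4.1

**Lemma B.3.** *If the body $\Theta$ is invariant under permutations and sign changes, then for every $\theta\in\Theta$ and $n\ge1$,*
$$\varepsilon_n(\Theta)^2\ge\frac1{64}\sum_i\min(\theta_i^2,\sigma^2d/n).$$

**Proof.** Order the $|\theta_i|$ decreasingly. Let $h=\lceil d/2\rceil$ and $a_p=\min\big(|\theta_p|,\frac\sigma2\sqrt{d/n}\big)$ for $p\le h$. Draw independent uniform signs $\xi_p$ and a uniform injection $\pi:\{1,\dots,h\}\to\{1,\dots,d\}$. By invariance and convexity, the parameter $\sum_p\xi_pa_p\mathbf e_{\pi(p)}$ lies in $\Theta$.

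Let $P$ be the joint law of $\xi$, $\pi$ and the estimator's run. Let $Q_p$ be the same law when the $p$-th term is omitted from the answers. Under $Q_p$, the sign $\xi_p$ is independent of everything else. Given the run and the other positions, $\pi(p)$ is uniform on at least $d/2$ indices. Hence
$$\mathrm{KL}(Q_p,P)=\frac{a_p^2}{2\sigma^2}\,\mathbb E_{Q_p}\sum_tw_{t,\pi(p)}^2\le\frac{a_p^2n}{\sigma^2d}\le\frac14 .$$
Pinsker's inequality gives $P(\xi_p\hat\theta_{\pi(p)}\le0)\ge1/2-1/\sqrt8>1/8$. The average squared error is thus at least $\sum_pa_p^2/8$, which implies the claim. ∎

Lemma B.3 and Theorem 2.1 give the lower bound in (3).

For the upper bound, let $\tau^2=\sigma^2d/T$ and
$$F=\sum_i\min(\theta_i^2,\tau^2)=\min_{0\le s\le d}\big(s\tau^2+t_s(\theta)^2\big).$$
If the minimum is attained at $s=0$, then $R_T(\theta)\le2TB=2T\sqrt F$. Otherwise $\tau^2\le F\le B^2\le\sigma^2$, so $d\le T$ and $dB\le T\tau\le T\sqrt F$. Since $t_s(\theta)\le B$, Theorem 4.2 at the minimizing $s$ gives $R_T(\theta)\le CT\sqrt F$.

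On the $\ell_q$ ball, $F\le\min(\rho^2,\rho^q\tau^{2-q},d\tau^2)$. If $\rho\le\tau$, this value is attained by $\rho\,\mathbf e_1$. Otherwise it is attained within a factor of two by a vector with $\min(d,\lfloor(\rho/\tau)^q\rfloor)$ entries equal to $\tau$ and the others zero. ∎
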